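# On the scalarizations of epi-closed cone-convex functions with finite dimensional range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cone-convex function with closed epigraph may have scalarizations that are not lower semicontinuous. For functions with values in a finite dimensional space ordered by a pointed closed convex cone $C$, we determine which sets of multipliers can be exceptional in this sense. On every separable Fréchet space of dimension at least two they are exactly the analytic (Suslin) unions of proper faces of $C^*$. We also give exact descriptions for the real line, for large Hilbert spaces, for general locally convex spaces when $C$ has interior points, and for semialgebraic functions in the Loewner order. As an application we consider linear objectives over a closed convex subset of $\mathbb R^n$, with equality constraints depending affinely on a real parameter. The parameter sets on which stable strong and stable total Lagrange duality hold are precisely the nested pairs of coanalytic sets, so they need not be Borel.

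**Keywords.** Cone-convex function, epi-closedness, scalarization, faces of the dual cone, analytic set, stable strong duality, total duality

## 1 Introduction

Boţ, Grad and Wanka [2] characterized stable strong and stable total duality for the convex problem

$$(P)\qquad \inf\{f(x):\ x\in U,\ g(x)\in -C\}$$

and its Lagrange dual

$$(D)\qquad \sup_{\lambda\in C^*}\ \inf_{x\in U}\,[f(x)+(\lambda g)(x)].$$

They ask the $C$-convex function $g:X\to Y^\bullet$ only to have a closed epigraph. This is weaker than lower semicontinuity of all the scalarizations $(\lambda g)$, as they show with $g(x)=(1/x,x)$ on $(0,+\infty)$ and $C=\mathbb R^2_+$. The Lagrangians in $(D)$ can therefore be lower semicontinuous for some multipliers and not for others. We ask which sets occur as

$$E(g)=\{\lambda\in C^*:\ (\lambda g)\text{ is not lower semicontinuous}\}.$$

In the example above, $E(g)$ is one boundary ray of $C^*$.

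The closest result known to us is due to Pennanen [9, Corollary 7.4]: for finite dimensional $X$ and $Y$, the set $E(g)$ misses the relative interior of $C^*$. Gissler and Hoheisel [4, Proposition 27] use it to identify the closure of the set of closed convex scalarizations. Statements that need the boundary multipliers, such as [3, Lemma 10], assume that $E(g)$ is empty. What can happen on the boundary does not seem to have been determined.

We answer the question for finite dimensional $Y$ and pointed $C$. If $X$ is a Fréchet space, lower semicontinuity passes from a multiplier to all larger ones, so $E(g)$ is a union of proper faces. If $X$ is also separable, $E(g)$ is an analytic set. Our main result, Theorem 2, shows that nothing more can be said when $\dim X\ge2$: every analytic union of proper faces occurs, already for a function of two variables.

Passing to dual cones turns these functions into constraint systems. In Theorem 5 we deduce that, along an affine one-parameter family of systems in $\mathbb R^{12}$, the regularity conditions $(C(0,\mathcal A))$ and $(GBCQ(0,\mathcal A))$ of [2] can hold on any prescribed nested pair of coanalytic sets.

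Section 2 fixes the notation and collects known facts. Section 3 contains the necessary conditions and Section 4 the characterizations. Lagrange duality is treated in Section 5, which is followed by brief conclusions.

## 2 Preliminaries

Let $X$ be a real separated locally convex space, $Y\neq\{0\}$ a Euclidean space identified with its dual, and $C\subseteq Y$ a pointed closed convex cone. The dual cone $C^*$ has interior points. For each $\omega\in\operatorname{int}C^*$ there is $\kappa>0$ with $\langle\omega,c\rangle\ge\kappa\|c\|$ for all $c\in C$. Put $Y^\bullet=Y\cup\{\infty\}$. For $g:X\to Y^\bullet$ we use

- the domain $\operatorname{dom}g=\{x:g(x)\in Y\}$,
- the $C$-epigraph $\operatorname{epi}_Cg=\{(x,y):x\in\operatorname{dom}g,\ y\in g(x)+C\}$,
- for $\lambda\in C^*$, the scalarization $(\lambda g)$, equal to $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}g$ and to $+\infty$ elsewhere. As in [2], this includes $\lambda=0$.

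We call $g$ *admissible* if it is proper, $C$-convex and $C$-epi-closed, that is, if $\operatorname{epi}_Cg$ is non-empty, convex and closed. The indicator function of a set $B$ is $\delta_B$ and the Fenchel conjugate of $\varphi$ is $\varphi^*$.

*Remark 1.* If $U$ is closed, convex and meets $\operatorname{dom}g$, then the function $g_U$, equal to an admissible $g$ on $U$ and to $\infty$ elsewhere, is admissible. For real-valued continuous $f$, the set $E(g_U)$ consists of the multipliers whose Lagrangian $f+(\lambda g)+\delta_U$ is not lower semicontinuous.

A *face* of $C^*$ is a convex subcone $F\ni0$ such that $\mu,\nu\in C^*$ and $\mu+\nu\in F$ imply $\mu,\nu\in F$. It is *proper* if $F\ne C^*$, or equivalently if it misses $\operatorname{int}C^*$. The smallest face containing $\lambda\in C^*$ is

$$F(\lambda)=\{\mu\in C^*:\ M\lambda-\mu\in C^*\text{ for some }M\in\mathbb N\}.$$

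Every face has this form and is closed, and nested faces of equal dimension coincide [10, Section 18]. For a non-empty closed convex set $Z\subseteq\mathbb R^n$ with recession cone $0^+Z$ one has [10, Theorem 8.2]

$$\operatorname{cl}\operatorname{cone}(\{1\}\times Z)=\{\rho(1,z):\rho>0,\ z\in Z\}\cup(\{0\}\times0^+Z).\tag{1}$$

A subset of a Polish space $P$ is *analytic* if it is the projection of a closed subset of $P\times\mathbb N^{\mathbb N}$, and *coanalytic* if its complement is analytic. Borel sets are analytic. Analytic sets are stable under countable unions and intersections and under images and preimages by Borel maps. Every uncountable Borel set contains an analytic set that is not Borel. For these facts see [7, Sections 13 and 14].

The following lemma is Pennanen's result in the form we need. Its proof is the usual recession argument.

**Lemma 1.** *Let $g$ be admissible, $\omega\in\operatorname{int}C^*$, and let $x_i\to x$ be a net along which $(\omega g)$ is bounded above. Then $x\in\operatorname{dom}g$ and*

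$$(\mu g)(x)\le\liminf_i(\mu g)(x_i)\qquad\forall\mu\in C^*.$$

*Consequently, a proper $C$-convex function $g$ is admissible if and only if $E(g)\cap\operatorname{int}C^*=\emptyset$.*

**Proof.** Suppose that, along a subnet, $t_i=1/\|g(x_i)\|\to0$ and $t_ig(x_i)\to d$. Then $\|d\|=1$ and $\langle\omega,d\rangle\le0$. For $z\in\operatorname{dom}g$, the points $(1-t_i)(z,g(z))+t_i(x_i,g(x_i))$ eventually lie in $\operatorname{epi}_Cg$ and converge to $(z,g(z)+d)$. Hence $d\in C$, a contradiction.

So the net $(g(x_i))$ is eventually bounded. Each of its cluster points $y$ satisfies $(x,y)\in\operatorname{epi}_Cg$. This proves the first assertion, and $\mu=\omega$ gives $\omega\notin E(g)$. The converse follows from

$$\operatorname{epi}_Cg=\{(x,y):(\lambda g)(x)\le\langle\lambda,y\rangle\ \ \forall\lambda\in\operatorname{int}C^*\}.\qquad\square$$

## 3 The facial structure of the exceptional set

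In this section $X$ is a Fréchet space and $g$ is admissible. The domain of $g$ need not have interior points in any sense.

**Lemma 2.** *If $D\subseteq\operatorname{dom}g$ is closed and convex, then the restriction of $(\mu g)$ to $D$ is lower semicontinuous for every $\mu\in C^*$.*

**Proof.** Suppose that $x_n\to x$ in $D$ and $(\mu g)(x_n)\le(\mu g)(x)-\delta$ for some $\delta>0$. After translations, $x=0$ and $g(0)=0$. Fix $\omega\in\operatorname{int}C^*$.

For each integer $k\ge2$, the function $u\mapsto(\omega g)(u/k)$ is finite and lower semicontinuous on $D$. By Baire's theorem it is locally bounded above, relative to $D$, on a dense open subset of $D$. Choose $z$ in the intersection of these sets and put $\psi(s)=(\mu g)(sz)$ for $s\in[0,1]$. We have $\psi(s)\le s\psi(1)$ and $(\omega g)(sz)\le s(\omega g)(z)$, so Lemma 1 gives $\psi(s)\to0$ as $s\downarrow0$.

Fix $k$. Since $(x_n)$ is bounded, there is $t\in(0,1)$ such that $(\omega g)$ is bounded above along $w_n=((1-t)z+tx_n)/k$. Put $\tau=t/k$ and $\sigma=(1-t)/(k-t)\in(0,1/k)$. Then $w_n=(1-\tau)\sigma z+\tau x_n$, and Lemma 1 and convexity give

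$$\psi((1-\tau)\sigma)\le\liminf_n(\mu g)(w_n)\le(1-\tau)\psi(\sigma)-\tau\delta.$$

Convexity of $\psi$ also gives $(1+\tau)\psi(\sigma)\le\psi((1-\tau)\sigma)+\tau\psi(2\sigma)$. Together these inequalities yield

$$2\psi(\sigma)-\psi(2\sigma)\le-\delta.$$

As $k\to\infty$ the left-hand side tends to $0$, a contradiction. $\square$

We can now give the two restrictions on $E(g)$.

**Theorem 1.** *Let $X$ be a Fréchet space and $g$ admissible. If $\lambda,\mu\in C^*$ and $(\lambda g)$ is lower semicontinuous, then so is $((\lambda+\mu)g)$. Hence $E(g)$ is a (possibly empty) union of proper faces of $C^*$. If $X$ is separable, then $E(g)$ is analytic.*

**Proof.** Put $h=(\lambda g)$. The sets $D_r=\{h\le r\}$ are closed convex subsets of $\operatorname{dom}g$. Let $x_n\to x$ with $h(x_n)+(\mu g)(x_n)\le\alpha\in\mathbb R$. Since $h$ is proper and lower semicontinuous, we may assume that $h(x_n)\to r\in(-\infty,+\infty]$.

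Suppose that $r=+\infty$. Take $z\in\operatorname{dom}g$ and put $t_n=1/h(x_n)$. The points $z_n=(1-t_n)z+t_nx_n$ converge to $z$ and eventually lie in $D_{|h(z)|+1}$. Moreover,

$$(\mu g)(z_n)\le(1-t_n)(\mu g)(z)+t_n\alpha-1\longrightarrow(\mu g)(z)-1,$$

contrary to Lemma 2. So $r$ is finite and $h(x)\le r$. Lemma 2 applied to $D_{r+1}$ gives $(\mu g)(x)\le\alpha-r$, which proves the first assertion.

Let $\nu\in E(g)$ and $\lambda\in F(\nu)$. Then $M\nu=\lambda+\mu$ for some $M\in\mathbb N$ and $\mu\in C^*$, so $\lambda\in E(g)$. Thus $E(g)$ is a union of faces, and they are proper by Lemma 1.

Finally, let $X$ be separable, with a compatible metric $d$. The set $\{(\lambda,x,\alpha):(\lambda g)(x)\le\alpha\}$ is Borel, because it is the union over $m\in\mathbb N$ of the closed sets

$$\{(\lambda,x,\alpha)\in C^*\times X\times\mathbb R:\ \exists y,\ \|y\|\le m,\ (x,y)\in\operatorname{epi}_Cg,\ \langle\lambda,y\rangle\le\alpha\}.$$

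Now $\lambda\in E(g)$ if and only if there are $x$, $\alpha$ and $(x_n,y_n)\in\operatorname{epi}_Cg$ such that $(\lambda g)(x)>\alpha$, while $d(x_n,x)\le1/n$ and $\langle\lambda,y_n\rangle\le\alpha$ for all $n$. So $E(g)$ is the projection of a Borel subset of the Polish space $C^*\times X\times\mathbb R\times(\operatorname{epi}_Cg)^{\mathbb N}$. $\square$

*Remark 2.* The theorem does not extend to arbitrary Banach spaces $Y$. Order the continuous functions on $[0,1]$ pointwise. Put $g(0)=0$, $g(s)(u)=-s/(s+u)$ for $0<s\le1$, and $g=\infty$ outside $[0,1]$. The epigraph is described by $s\in[0,1]$ and the inequalities $y(u)\ge-s/(s+u)$, $0<u\le1$, so it is closed and convex. Evaluation at $u=0$ is an exceptional multiplier, but the zero multiplier is not.

## 4 Characterizations of the exceptional sets

A convex function on a disc can behave very freely on the boundary circle (cf. [10, Section 7]). We exploit this classical fact by means of series.

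**Lemma 3.** *Let $B$ be the closed unit ball of a Hilbert space. For $i\in I$, let $h_i\ge0$ be a continuous convex function and $c_i\in C$. Assume that*

$$D=\Big\{x\in B:\sum_ih_i(x)\|c_i\|<+\infty\Big\}$$

*contains $\operatorname{int}B$. Put $g=\sum_ih_ic_i$ on $D$ and $g=\infty$ elsewhere. Then $g$ is admissible and*

$$E(g)=\bigcup_{x\in B\setminus D}\Big\{\mu\in C^*:\sum_ih_i(x)\langle\mu,c_i\rangle<+\infty\Big\}.$$

**Proof.** The function $g$ is proper and $C$-convex. For $\mu\in C^*$, the function $\varphi_\mu=\delta_B+\sum_i\langle\mu,c_i\rangle h_i$ is convex and lower semicontinuous, as a supremum of finite sums. It agrees with $(\mu g)$ outside $B\setminus D$.

If $\varphi_\mu=+\infty$ on $B\setminus D$, then $(\mu g)=\varphi_\mu$ is lower semicontinuous. This is the case for $\mu\in\operatorname{int}C^*$, so $g$ is admissible by Lemma 1.

If $\varphi_\mu(x)<+\infty$ for some $x\in B\setminus D$, then $(\mu g)(tx)\le t\varphi_\mu(x)+(1-t)\varphi_\mu(0)$ for $0\le t<1$, while $(\mu g)(x)=+\infty$. Hence $\mu\in E(g)$. $\square$

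Next we describe every face, exposed or not, by the convergence of a series, and we do so measurably. Fix a countable dense set $Q\subseteq C$, with an enumeration and the discrete topology.

**Lemma 4.** *There is a Borel map $\lambda\mapsto c(\lambda)=(c_k(\lambda))_{k\in\mathbb N}$ from $C^*$ to $Q^{\mathbb N}$ such that*

$$F(\lambda)=\Big\{\mu\in C^*:\sum_k\langle\mu,c_k(\lambda)\rangle<+\infty\Big\}\qquad\forall\lambda\in C^*.$$

**Proof.** Let $K=\{\mu\in C^*:\|\mu\|\le1\}$ and let $K_0$ be a countable dense subset of $K$. We claim that for all $\lambda$ and $k$ some $q\in Q$ satisfies

$$\langle\lambda,q\rangle<2^{-k},\qquad\langle\mu,q\rangle\ge1\ \text{ for all }\mu\in K_0\text{ with }\operatorname{dist}(\mu,F(\lambda))>1/k.\tag{2}$$

Let $L=\{\mu\in K:\operatorname{dist}(\mu,F(\lambda))\ge1/k\}$. If $L$ is empty, take $q$ near $0$. Otherwise $\operatorname{conv}L$ is a compact subset of $C^*$, and it misses $F(\lambda)$ because $F(\lambda)$ is a face. It therefore misses the closed convex set $2^{k+1}\lambda-C^*$. Strict separation gives $c\in C^{**}=C$ with

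$$\min_{\mu\in L}\langle\mu,c\rangle>2^{k+1}\langle\lambda,c\rangle\ge0.$$

Scale $c$ so that the minimum equals $2$. Every $q\in Q$ close enough to $c$ satisfies (2).

Let $c_k(\lambda)$ be the first $q\in Q$ satisfying (2). For fixed $\mu$,

$$\operatorname{dist}(\mu,F(\lambda))=\inf_{M\in\mathbb N}\ \min\{\|\mu-\nu\|:\nu\in C^*,\ M\lambda-\nu\in C^*\}.$$

Each inner minimum is lower semicontinuous in $\lambda$, since the constraints are closed and balls are compact. Thus, for fixed $q$ and $k$, condition (2) is a countable conjunction of Borel conditions on $\lambda$. Hence $c$ is Borel.

If $M\lambda-\mu\in C^*$, then $\langle\mu,c_k(\lambda)\rangle\le M2^{-k}$ and the series converges. Let $\mu\in K\setminus F(\lambda)$. As $F(\lambda)$ is closed, $\operatorname{dist}(\mu,F(\lambda))>1/k$ for all large $k$. Approximating $\mu$ from $K_0$, we get $\langle\mu,c_k(\lambda)\rangle\ge1$ for these $k$, so the series diverges. Scaling covers all of $C^*\setminus F(\lambda)$. $\square$

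The main result follows by attaching these series to the branches of a tree drawn on the unit circle.

**Theorem 2.** *Let $X$ be a separable Fréchet space with $\dim X\ge2$. A set $E\subseteq C^*$ equals $E(g)$ for some admissible $g:X\to Y^\bullet$ if and only if $E$ is analytic and is a union of proper faces of $C^*$.*

*For $X=\mathbb R^2$, with closed unit disc $B$, one can choose $g$ such that $\operatorname{int}B\subseteq\operatorname{dom}g\subseteq B$, the finite values of $g$ lie in $C$, and $g$ is real-analytic on $\operatorname{int}B$.*

**Proof.** Necessity is contained in Theorem 1. For sufficiency it is enough to treat $X=\mathbb R^2$. Indeed, there is a continuous linear surjection $R:X\to\mathbb R^2$. It has a continuous right inverse, so $E(g\circ R)=E(g)$. If $E$ is empty, take $g=0$ on $B$ and $g=\infty$ elsewhere. Assume now that $E\ne\emptyset$.

By Lemma 4, $c(E)$ is an analytic subset of $Q^{\mathbb N}$. Thus it is the projection of a closed set $Z\subseteq(Q\times\mathbb N)^{\mathbb N}$. Let $\mathcal T$ be the countable set of non-empty finite initial segments of elements of $Z$. Since $Z$ is closed, it contains every infinite sequence all of whose non-empty initial segments lie in $\mathcal T$. For $s\in\mathcal T$, let $q_s\in Q$ be the first component of the last entry of $s$. Fix an injection $n:\mathcal T\to\mathbb N$.

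By recursion on the length of $s$ we choose a closed disc $D_s$, with centre $u_s$ on the unit circle and radius $0<r_s\le2^{-n(s)}$, and a function

$$h_s(x)=\exp\big(M_s(\langle u_s,x\rangle-1)\big),\qquad M_s>0,$$

such that:

(a) the discs of distinct sequences of the same length are disjoint;

(b) $\|q_s\|h_s\le2^{-n(s)}$ on $B\setminus D_s$;

(c) if $s'$ extends $s$ by one entry, then $D_{s'}\subseteq D_s$ and $h_s\ge1/2$ on $D_{s'}$.

This is possible for the following reasons. Every open set that meets the circle contains countably many disjoint closed discs centred on the circle, with radii as small as we wish. This starts the recursion. Once $D_s$ is chosen, we have $\langle u_s,x\rangle\le1-r_s^2/2$ on $B\setminus D_s$, so (b) holds for large $M_s$. The discs of the extensions of $s$ are then placed in the open set $\operatorname{int}D_s\cap\{h_s>1/2\}$, which contains $u_s$.

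We apply Lemma 3 to $(h_s,q_s)_{s\in\mathcal T}$. Let $x\in B$. If $x$ lies in only finitely many discs, then $\sum_sh_s(x)\|q_s\|<+\infty$ by (b). This covers all of $\operatorname{int}B$, since a compact subset of $\operatorname{int}B$ meets only finitely many discs.

Suppose that $x$ lies in infinitely many discs. By (a) and (c), their indices are exactly the initial segments $s_1,s_2,\dots$ of one element of $Z$. So there is $\lambda\in E$ with $q_{s_k}=c_k(\lambda)$ for all $k$. We have $1/2\le h_{s_k}(x)\le1$, and the terms with other indices are absolutely summable by (b). Lemma 4 gives

$$\Big\{\mu\in C^*:\sum_sh_s(x)\langle\mu,q_s\rangle<+\infty\Big\}=F(\lambda).$$

Since $F(\lambda)$ is proper, $\sum_sh_s(x)\|q_s\|=+\infty$.

Every $\lambda\in E$ arises in this way. Indeed, $c(\lambda)$ is the projection of an element of $Z$, and the corresponding nested discs shrink to a point of the circle. Lemma 3 therefore yields an admissible $g$ with

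$$E(g)=\bigcup_{\lambda\in E}F(\lambda)=E.$$

Finally, each $h_s$ extends to an entire function on $\mathbb C^2$ with $|h_s(z)|=h_s(\operatorname{Re}z)$. By (b), the series converges locally uniformly on $\{z:\operatorname{Re}z\in\operatorname{int}B\}$. Hence $g$ is real-analytic on $\operatorname{int}B$. $\square$

*Remark 3.* Let $X$ be as in Theorem 2. For $C=\mathbb R^m_+$, lower semicontinuity of $(\lambda g)$ depends only on the support of $\lambda$. The exceptional supports can form any family of proper subsets of $\{1,\dots,m\}$ that is closed under taking subsets. For the positive semidefinite cone, lower semicontinuity depends only on the range of the matrix $\lambda$.

Representing analytic sets by trees is a standard device [7], and non-Borel sets are known to occur in infinite dimensional convexity, for instance as sets of norm-attaining functionals [6]. Here we can say exactly which cones produce them.

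**Corollary 1.** *Let $X$ be as in Theorem 2. The set $E(g)$ is Borel for every admissible $g$ if and only if $C^*$ has only countably many faces.*

**Proof.** A countable union of faces is Borel. Conversely, suppose that $C^*$ has uncountably many faces. Then uncountably many have the same dimension $d<\dim Y$.

The relation $\mu\in F(\lambda)$ is $\sigma$-compact. Projecting along linearly independent $j$-tuples in $F(\lambda)$ shows that each set $\{\lambda:\dim F(\lambda)\ge j\}$ is $\sigma$-compact. So $S=\{\lambda:\dim F(\lambda)=d\}$ is Borel. Call two points of $C^*$ equivalent if they generate the same face or both lie outside $S$.

Silver's theorem [7, Theorem 35.20] states that a coanalytic equivalence relation on a Polish space with uncountably many classes admits a Cantor set $P$ of pairwise inequivalent points. It applies to our Borel relation. Choose an analytic non-Borel set $A\subseteq P\cap S$. Then $E=\bigcup_{\lambda\in A}F(\lambda)$ is an analytic union of proper faces. Since nested faces of equal dimension coincide, $E\cap P\cap S=A$. Hence $E$ is not Borel, and Theorem 2 applies. $\square$

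For other spaces $X$ the answer changes.

**Theorem 3.** *Let $E\subseteq C^*$.*

*(i) $E=E(g)$ for an admissible $g$ on $\mathbb R$ if and only if $E$ is a union of at most two proper faces.*

*(ii) Let $X$ be a Hilbert space containing an orthonormal family of the cardinality of the continuum. Then $E=E(g)$ for an admissible $g$ on $X$ if and only if $E$ is a union of proper faces.*

*(iii) Assume that $\operatorname{int}C\ne\emptyset$. Then $E=E(g)$ for an admissible $g$ on some separated locally convex space if and only if $G=C^*\setminus E$ contains $\operatorname{int}C^*$ and is stable under addition and multiplication by positive numbers.*

**Proof.** We begin with necessity. In (i), Lemma 2 shows that lower semicontinuity can fail only at a finite endpoint $a$ of $\operatorname{dom}g$ with $a\notin\operatorname{dom}g$. The limit $l(\lambda)$ of $(\lambda g)$ at $a$, taken within the domain, exists in $(-\infty,+\infty]$. It is additive and positively homogeneous in $\lambda$. So the multipliers that fail at $a$ form the face $\{l<+\infty\}$, which is proper by Lemma 1. Necessity in (ii) follows from Theorem 1. In (iii) it follows from Lemma 1, since sums and positive multiples preserve lower semicontinuity.

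For sufficiency in (i) and (ii), write $E=\bigcup_{\gamma\in\Gamma}F(\lambda_\gamma)$, where $\Gamma$ has at most two, respectively at most continuum many, elements. Choose unit vectors $u_\gamma\in X$ with pairwise non-positive inner products. Apply Lemma 3 to

$$h_{\gamma,k}(x)=\max\{0,\ 1-4k(1-\langle u_\gamma,x\rangle)\},\qquad c_{\gamma,k}=c_k(\lambda_\gamma).$$

A point $x\in B$ satisfies $\langle u_\gamma,x\rangle>3/4$ for at most one $\gamma$. So the series has only finitely many non-zero terms, unless $x=u_\gamma$ for some $\gamma$. At $u_\gamma$ it equals $\sum_kc_k(\lambda_\gamma)$. Lemmas 3 and 4 give $E(g)=E$.

For sufficiency in (iii) we use lexicographic separation (cf. [5]). Fix $e\in\operatorname{int}C$ and $\lambda\in\Gamma:=E\setminus\{0\}$. Since $C^*$ is pointed, $G_0=G\setminus\{0\}$ is convex and misses the line $\mathbb R\lambda$. Start with $L_0=Y$. As long as $G_0\cap L_j\ne\emptyset$, separate this set from $\mathbb R\lambda$ within $L_j$. This gives a non-zero $y_{j+1}\in L_j$ that is orthogonal to $\lambda$ and non-negative on $G_0\cap L_j$. Put $L_{j+1}=L_j\cap y_{j+1}^\perp$.

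The process stops after $k\le\dim Y$ steps. For each $\mu\in G_0$, the first non-zero number among $\langle\mu,y_1\rangle,\dots,\langle\mu,y_k\rangle$ exists and is positive. Thus $v_{\lambda,n}=\sum_{j=1}^kn^{k+1-j}y_j-e$ satisfies

$$\langle\lambda,v_{\lambda,n}\rangle=-\langle\lambda,e\rangle<0,\qquad\langle\mu,v_{\lambda,n}\rangle\to+\infty\quad\forall\mu\in G_0.$$

Let $X$ be the space of finitely supported real families on $\Gamma\times\mathbb N$. Give it the weak topology induced by the families $(z_{\lambda,n})$ that have only finitely many non-zero entries for each fixed $\lambda$. Put $g(x)=\sum x_{\lambda,n}v_{\lambda,n}$ on the closed cone $\{x\ge0\}$ and $g=\infty$ elsewhere.

For $\mu\in G$, the negative coefficients $\langle\mu,v_{\lambda,n}\rangle$ define a continuous linear functional. The others define a lower semicontinuous function on the cone. So $(\mu g)$ is lower semicontinuous, and so is $(0g)$. For $\lambda\in\Gamma$, the unit vectors indexed by $(\lambda,n)$ tend to $0$ as $n\to\infty$, and $(\lambda g)$ has the constant negative value $-\langle\lambda,e\rangle$ on them. Hence $E(g)=E\setminus\{0\}$.

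If $0\in E$, replace $g$ by the function $g(x)+e/s$ with domain $\{x\ge0,\ s>0\}\subseteq X\times\mathbb R$. This adds exactly $0$ to the exceptional set. In both cases the function is admissible by Lemma 1. $\square$

For the Loewner order there is also a counterpart for semialgebraic data. It is built from the matrix inverse, a standard example of an epi-closed cone-convex function (see [4]).

**Theorem 4.** *Let $Y$ be the space of symmetric $m\times m$ matrices and $C=C^*$ the positive semidefinite cone. The sets $E(g)$, where $g$ is admissible and semialgebraic on some $\mathbb R^n$, are exactly the semialgebraic unions of proper faces of $C^*$.*

**Proof.** Necessity follows from Theorem 1 and the Tarski–Seidenberg theorem. Let $E$ be such a union, which we may assume to be non-empty. It is the projection of a closed semialgebraic set $Z\subseteq Y\times\mathbb R^k$: replace each strict polynomial inequality $q>0$ in its description by $v^2q=1$, with a new variable $v$. Write $z=(\Lambda,v)$ and put

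$$D=\operatorname{cl}\operatorname{conv}\{(z,s):z\in Z,\ s\ge\|z\|^2\},\qquad M(z,s)=\Lambda+(s-\|z\|^2)I.$$

Let $g=M^{-1}$ at the points of $D$ where $M$ is positive definite, and $g=\infty$ elsewhere. Then $g$ is proper and semialgebraic. It is $C$-convex because $M$ is $C$-concave and inversion is $C$-convex and order reversing.

For any $z_0$ we have $s-2\langle z_0,z\rangle+\|z_0\|^2\ge\operatorname{dist}(z_0,Z)^2$ on $D$. Hence $(z_0,\|z_0\|^2)\in D$ only if $z_0\in Z$. Since $E$ consists of singular matrices,

$$D\setminus\operatorname{dom}g=\{(z,\|z\|^2):z\in Z\}.$$

Lower semicontinuity can fail only at these points. Fix one, with $z=(\Lambda,v)$, and let $\mu\in C^*$ and $\varepsilon>0$. At all nearby points of $\operatorname{dom}g$ we have $M\preceq\Lambda+\varepsilon I$, so $(\mu g)\ge\langle\mu,(\Lambda+\varepsilon I)^{-1}\rangle$ there. The right-hand side is the value of $(\mu g)$ at $(z,\|z\|^2+\varepsilon)$. The lower limit of $(\mu g)$ at our point is therefore

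$$\lim_{\varepsilon\downarrow0}\langle\mu,(\Lambda+\varepsilon I)^{-1}\rangle.$$

This is finite exactly when $\mu$ vanishes on $\ker\Lambda$, that is, when $\mu\in F(\Lambda)$. So $E(g)=E$, and $g$ is admissible by Lemma 1. $\square$

## 5 Stable strong and total duality along a parameter

Let $U\subseteq\mathbb R^n$ be closed and convex and let $H^0,H^1:\mathbb R^n\to\mathbb R^k$ be affine. Put $H_t=H^0+tH^1$ and $\mathcal A_t=\{u\in U:H_t(u)=0\}$. We speak of an *affine family* if $\mathcal A_t\ne\emptyset$ for all $t\in\mathbb R$. Strong duality for the objective $\ell\in\mathbb R^n$ means that

$$\inf_{u\in\mathcal A_t}\langle\ell,u\rangle=\max_{\eta\in\mathbb R^k}\ \inf_{u\in U}\,[\langle\ell,u\rangle+\langle\eta,H_t(u)\rangle].\tag{3}$$

It holds trivially when the left-hand side is $-\infty$.

By [2, Corollary 1], the closedness condition $(C(0,\mathcal A_t))$ is equivalent to (3) for all $\ell$, which is stable strong duality. By [2, Theorem 6], the condition $(GBCQ(0,\mathcal A_t))$ is equivalent to (3) for all $\ell$ that attain their infimum over $\mathcal A_t$, which is stable total duality. We use the two conditions only in these equivalent forms.

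**Theorem 5.** *For $S_1,S_2\subseteq\mathbb R$ the following are equivalent:*

*(i) there is an affine family for which $(C(0,\mathcal A_t))$ holds exactly when $t\in S_1$, and $(GBCQ(0,\mathcal A_t))$ holds exactly when $t\in S_2$;*

*(ii) $S_1$ and $S_2$ are coanalytic and $S_1\subseteq S_2$.*

*In (i) one can take $n=12$, $k=5$ and $U$ a closed convex cone.*

**Proof.** (i)$\Rightarrow$(ii). The inclusion is clear. Consider the following sets of triples $(t,\ell,\alpha)$:

- $P_1$: some $u\in\mathcal A_t$ has $\langle\ell,u\rangle<\alpha$;
- $P_2$: some $u\in\mathcal A_t$ has $\langle\ell,u\rangle=\alpha$;
- $P_3$: some $\eta$ satisfies $\langle\ell,u\rangle+\langle\eta,H_t(u)\rangle\ge\alpha$ for all $u\in U$.

Each is a projection of a $\sigma$-compact set, hence Borel. By weak duality, $\mathbb R\setminus S_1$ is the projection of the complement of $P_1\cup P_3$, and $\mathbb R\setminus S_2$ is the projection of $P_2\setminus(P_1\cup P_3)$. Both are analytic.

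(ii)$\Rightarrow$(i). Let $C\subseteq\mathbb R^3$ be the pointed closed convex cone with

$$C^*=\{\mu:\mu_1\ge0,\ \mu_3\ge0,\ \mu_2^2\le\mu_1\mu_3\}.$$

The vectors $\lambda_t=(1,t,t^2)$ generate distinct extreme rays of $C^*$. For $j=1,2$, the set $\{s\lambda_t:s\ge0,\ t\notin S_j\}$ is an analytic union of proper faces. Let $g_j$ be the function on $\mathbb R^2$ that Theorem 2 provides for this set. Then

$$(\lambda_tg_j)\text{ is lower semicontinuous}\iff t\in S_j.\tag{4}$$

For an admissible $g$ on $\mathbb R^2$ with bounded domain, put $K_g=\operatorname{cl}\operatorname{cone}(\{1\}\times\operatorname{epi}_Cg)\subseteq\mathbb R^6$ and let $U_g$ be its dual cone. Using (1), we get

$$K_g=\{\rho(1,x,y):\rho>0,\ (x,y)\in\operatorname{epi}_Cg\}\cup(\{0\}\times\{0\}\times C),$$

$$U_g=\{(r,p,\mu):\mu\in C^*,\ r\ge(\mu g)^*(-p)\}.$$

The infimum of an objective $\ell=(\rho,x,y)$ over $U_g$ is $0$ if $\ell\in K_g$, and $-\infty$ otherwise.

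*First system.* On $U_{g_2}$ impose

$$\mu_2-t\mu_1=0,\qquad\mu_3-t\mu_2=0.$$

The Lagrangians are the functionals $\ell+(0,0,w)$ with $w\in\lambda_t^\perp$. Put $W_t=K_{g_2}+(\{0\}\times\{0\}\times\lambda_t^\perp)$. The dual objective attains the value $0$ if $\ell\in W_t$, and is identically $-\infty$ otherwise. The feasible set is a cone whose dual cone is $\operatorname{cl}W_t$. So the primal value is $0$, attained at the origin, if $\ell\in\operatorname{cl}W_t$, and is $-\infty$ otherwise. Each of the two regularity conditions is therefore equivalent to the closedness of $W_t$.

The set $W_t$ is the preimage, under the linear surjection $(\rho,x,y)\mapsto(\rho,x,\langle\lambda_t,y\rangle)$, of

$$\{\rho(1,x,\alpha):\rho>0,\ (x,\alpha)\in\operatorname{epi}(\lambda_tg_2)\}\cup(\{0\}\times\{0\}\times\mathbb R_+).$$

If $(\lambda_tg_2)$ is lower semicontinuous, this set is closed by (1), since the domain is bounded. The converse follows by intersecting with $\{\rho=1\}$. By (4), both conditions hold for the first system exactly when $t\in S_2$.

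*Second system.* Let $e=(1,0,1)\in C$. Put $g(x)=g_1(x)-\sqrt{1-\|x\|^2}\,e$ on $\operatorname{dom}g_1$ and $g=\infty$ elsewhere. The added term is $C$-convex and continuous on $B$. So $g$ is admissible, and $\varphi=(\lambda_tg)$ is lower semicontinuous exactly when $t\in S_1$. On $U_g$ impose

$$\mu_1-1=0,\qquad\mu_2-t\mu_1=0,\qquad\mu_3-t\mu_2=0.$$

The feasible set is $\{(r,p,\lambda_t):r\ge\varphi^*(-p)\}$. Here $\varphi^*$ is finite everywhere, because $\varphi$ is bounded below and has bounded domain. The Lagrangians are $\langle\ell,u\rangle+\langle\mu-\lambda_t,w\rangle$ with $w\in\mathbb R^3$, so the dual problem is

$$\sup\{-\langle\lambda_t,w\rangle:(\rho,x,y+w)\in K_g\}.$$

If $\rho<0$, or if $\rho=0$ and $x\ne0$, the primal value is $-\infty$. If $\rho=0$ and $x=0$, the primal value is $\langle\lambda_t,y\rangle$, and the dual attains it at $w=-y$.

By scaling, it remains to consider $\rho=1$. The primal value is then $\langle\lambda_t,y\rangle-\varphi^{**}(x)$, and it is attained exactly when $\partial\varphi^{**}(x)\ne\emptyset$. The dual value is $\langle\lambda_t,y\rangle-\varphi(x)$, attained at $w=g(x)-y$ when it is finite. Thus (3) holds if and only if $\varphi(x)=\varphi^{**}(x)$. Stable strong duality therefore holds exactly when $t\in S_1$.

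The function $\varphi^{**}$ equals $+\infty$ outside $B$, and on $B$ we have

$$\varphi^{**}=(\lambda_tg_1)^{**}-(1+t^2)\sqrt{1-\|\cdot\|^2}.$$

If $\|x\|=1$ and $\varphi^{**}(x)$ is finite, convexity gives a constant $a$ such that

$$\varphi^{**}((1-\varepsilon)x)-\varphi^{**}(x)\le a\varepsilon-\sqrt{2\varepsilon-\varepsilon^2}\qquad(0<\varepsilon<1).$$

Hence $\partial\varphi^{**}(x)=\emptyset$. Primal attainment thus forces $x\in\operatorname{int}B$, where $\varphi$ is continuous and equals $\varphi^{**}$. So stable total duality holds for the second system for every $t$.

*The product.* Take $U=U_{g_2}\times U_g$ with all five equations. The primal and dual problems split into sums, and the zero objective on either factor has primal and dual optimal solutions with value $0$. Each regularity condition therefore holds for the product if and only if it holds for both factors. Stable strong duality holds exactly on $S_2\cap S_1=S_1$, and stable total duality holds exactly on $S_2$. $\square$

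*Remark 4.* For homogeneous conic systems, stable strong duality amounts to the closedness of a linear image of a cone. Borwein and Moors [1] showed that in finite dimensions such an image is closed for generic linear maps. Liu and Pataki [8, Theorem 6] characterize non-closedness by the existence of suitable finite tuples of vectors. Taking $S_1=S_2$ non-Borel in Theorem 5 shows that, for general cones, neither regularity condition can be decided by countably many tests that are Borel in the parameter.

## 6 Conclusions

For a finite dimensional pointed cone $C$, we have described the multipliers at which a $C$-convex $C$-epi-closed function loses lower semicontinuity. On separable Fréchet spaces of dimension at least two, they form exactly the analytic unions of proper faces of $C^*$. The same construction shows that, along affine families of finite dimensional systems, stable strong and stable total duality can hold on any nested pair of coanalytic sets. For infinite dimensional $Y$ the facial description can fail, by Remark 2, and we do not give a characterization in that case.
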